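# On the Cost of Compiling Stackelberg Planning and Meta-Operator Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical planning, Stackelberg planning and meta-operator verification are all PSPACE-complete, so each can be compiled into the others. How good can these compilations be? We give unconditional and essentially tight answers for two classes of compilations. Call a compilation *affine* if its structure does not depend on the action costs and its costs are affine functions of them. Consider tasks with $n$ facts and polynomial-size affine compilations that preserve the worst-case cost up to some factor. Compiling Stackelberg planning into classical planning with $n^{O(1)}$ facts requires plans of length $2^{(1-\varepsilon)n}$, for any finite factor. Compiling meta-operator verification into Stackelberg planning requires $(2-\varepsilon)n$ facts, for any factor $n^{O(1)}$. Compilations that translate each action separately need $2n-5$ facts even to preserve validity, while $2n+O(\log n)$ facts suffice in both classes. Finally, for polynomially long plans and up to polynomial factors, dynamic programs over $\min$, $\max$ and $+$ need $4^n$ operations for meta-operators, but only $2^n$ for Stackelberg planning.

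## Introduction

In Stackelberg planning (Speicher et al. 2018), a *leader* executes a plan so as to make the subsequent task of a *follower* expensive. Pham and Torralba (2023) use this model to verify *meta-operators*, actions whose effect can always be reproduced by some sequence of ordinary actions. Behnke and Steinmetz (2024) proved that both problems are PSPACE-complete, and that they become $\Sigma_2^P$-complete and $\Pi_2^P$-complete under a polynomial plan-length bound. Polynomial compilations between these problems and classical planning therefore exist. Behnke and Steinmetz ask what side effects such compilations must have, and their results leave two gaps.

The first concerns plan length. They conclude that compiling into classical planning entails exponentially long plans unless $\mathrm{NP}=\Sigma_2^P$. Their argument, however, only excludes plans of polynomial length. The usual route to a bound of $2^{\Omega(n)}$ is the exponential time hypothesis, whose refutation has recently been announced (OpenAI 2026).

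The second concerns the state space. Up to complementation, the completeness results do not distinguish meta-operator verification from Stackelberg planning. Yet the known compilation stores a copy of the state, which squares the number of states. Is that necessary?

We answer both questions for natural classes of compilations, without complexity assumptions (Table 1). Some restriction is unavoidable at present: if $\mathrm P=\mathrm{NP}$, a compilation can solve the length-bounded problems itself. Our main restriction is that a compilation passes action costs on without branching on them. It may inspect everything else for an unlimited time. Under this restriction, the equivalences of Behnke and Steinmetz cannot be made efficient. Stackelberg planning needs exponentially longer plans in classical planning, and meta-operator verification needs quadratically more states in Stackelberg planning.

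| Problem | Method | Measure | Lower bound | Upper bound |
|---|---|---|---|---|
| Stackelberg → classical | affine, polynomial size, $n^{O(1)}$ facts | stretch | $2^{(1-\varepsilon)n}$ (Thm. 1) | $2^n$ (Prop. 1) |
| Meta-operator → Stackelberg | action-wise | facts | $2n-5$ (Thm. 2) | $2n+O(\log n)$ (Prop. 2) |
| Meta-operator → Stackelberg | affine, polynomial size, stretch $n^{O(1)}$ | facts | $(2-\varepsilon)n$ (Thm. 3) | $2n+O(\log n)$ (Prop. 2) |
| Meta-operator, polynomial plan length | pure dynamic programming | operations | $4^n/n^{O(1)}$ (Thm. 4) | $4^n n^{O(1)}$ |

*Table 1: Overview of the results. The stretch is the factor by which a compilation may overestimate the cost. Theorem 1 gives the same lower bound for plan length. Except in the second row, tasks have $n^{O(1)}$ actions.*

## Background

**Classical Planning.** A STRIPS task $\Pi=\langle V,A,I,G\rangle$ has facts $V$, actions $A$, initial state $I$ and goal $G$. Preconditions are conjunctions of literals, and $s[\![\pi]\!]$ is the state reached by applying $\pi$ in $s$. We write $n=|V|$ and $[m]=\{0,\dots,m-1\}$. Logarithms are binary. We treat the cost function $c$ as separate from the task. The *value* $\mathrm{val}(c)$ of a classical task is its optimal plan cost.

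**Stackelberg Planning.** A task $\langle V,A^L,A^F,I,G^F\rangle$ has leader actions and follower actions. Its value is the maximum, over all states that the leader can reach from $I$, of the follower's optimal cost for reaching $G^F$. STACKELSAT asks whether the value is infinite. STACKELMIN with a non-binding leader budget compares the value with a bound.

**Meta-Operators.** Let $\sigma$ be an action not in $A$. A *replacement plan* for a state $s\models\mathit{pre}(\sigma)$ is a sequence $\pi$ over $A$ with $s[\![\pi]\!]=s[\![\sigma]\!]$. The value of $(\Pi,\sigma)$ is the maximum, over all reachable $s\models \mathit{pre}(\sigma)$, of the cost of a cheapest replacement plan. The action $\sigma$ is a meta-operator, or *valid*, iff the value is finite. The problem polyMETAOPVER with a non-binding reachability budget compares the value with a polynomial bound.

**Spread Sets.** We use two standard tools from communication complexity (Göös, Pitassi, and Watson 2017; Lovett et al. 2022), and prove the versions that we need.

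**Lemma 1.** *Let $R>1$, and let every element $\omega$ of a finite set $\Omega$ carry a finite set $F(\omega)$. Then $\Omega$ can be partitioned into cells $C_1,C_2,\dots$ with distinct cores $K_1,K_2,\dots$ such that, with $Y_i=C_i\cup C_{i+1}\cup\cdots$:*

*(a) $C_i=\{\omega\in Y_i : K_i\subseteq F(\omega)\}$ and $|C_i|\ge R^{-|K_i|}|Y_i|$;*

*(b) for every $S$ disjoint from $K_i$, at most $R^{-|S|}|C_i|$ elements of $C_i$ satisfy $S\subseteq F(\omega)$.*

*Proof.* Given the remaining set $Y_i$, choose $K_i$ inclusion-maximal subject to (a). The empty set is a candidate. A set $S$ violating (b) would make $K_i\cup S$ a larger candidate. No core recurs, because $C_i$ removes all remaining elements that contain $K_i$. ∎

Janson's inequality (Janson, Łuczak, and Ruciński 2000, Theorem 2.14) states the following. Let a random set contain each point independently, and let $X_i$ indicate that it contains the set $D_i$. Put $\mu=\sum_i\mathbb E X_i$ and $\bar\Delta=\sum_{D_i\cap D_j\ne\emptyset}\mathbb E X_iX_j$, summing over ordered pairs including $i=j$. Then $\Pr[\sum_i X_i=0]\le\exp(-\mu^2/(2\bar\Delta))$.

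**Lemma 2.** *Let $\tau$ be a random partial labeling of a finite set with $q$ labels, with rational probabilities. Suppose that $|\mathrm{dom}\,\tau|<h$ always, and that $\Pr[S\subseteq\mathrm{dom}\,\tau]\le r^{-|S|}$ for all $S$, where $r\ge hq$. Then a uniformly random total labeling $\lambda$ extends no possible value of $\tau$ with probability at most $\exp(-r/(4hq))$.*

*Proof.* Fix a label $\star$. One point $p$ at a time, change every label prescribed at $p$ to $\star$. With $\lambda$ fixed outside $p$, either success does not depend on $\lambda(p)$ before or after the change, or at least one label succeeded before and exactly one succeeds afterwards. So the failure probability does not decrease, and we may assume that only $\star$ is prescribed.

Write the distribution of $\mathrm{dom}\,\tau$ as the uniform distribution on a list $D_1,\dots,D_N$ with $N\ge r^h$. Pad each $D_i$ to size $h$ with new points of its own. This preserves the bound $r^{-|S|}$ and does not decrease the failure probability. For the random set $\lambda^{-1}(\star)$ we have $\mu=Nq^{-h}$ and
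$$\bar\Delta\le q^{-2h}\sum_i\sum_{\emptyset\ne S\subseteq D_i}q^{|S|}Nr^{-|S|}=\mu^2\big((1+q/r)^h-1\big)\le\mu^2\cdot\frac{2hq}{r}.$$
Janson's inequality gives the claim. ∎

## Classes of Compilations

Many compilations keep the costs of the original actions and add auxiliary actions of constant cost. Our first class contains all of these. It also allows macros and rescaling.

**Definition 1 (Affine Compilation).** An *affine compilation* of a source task is a target task together with numbers $\beta_b,\gamma_{b,a}\in\mathbb N_0$. Source costs $c$ induce the target costs
$$c'(b)=\beta_b+\sum_a\gamma_{b,a}\,c(a).$$
The compilation has *stretch* $\kappa$ if $\mathrm{val}(c)\le\mathrm{val}'(c')\le\kappa\cdot\mathrm{val}(c)$ for all positive integer cost functions $c$, where $\mathrm{val}'$ is the value of the target task.

The target may depend on the source task in an arbitrary way. Our second class ignores costs, and instead restricts this dependence.

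**Definition 2 (Action-Wise Compilation).** Fix $V$, $I$ and $\sigma$. An *action-wise compilation* consists of a Stackelberg task and, for every STRIPS action $a$ over $V$, a set of additional leader actions and a set of additional follower actions. For every action set $A$, adding the sets of all $a\in A$ must yield a no-instance of STACKELSAT iff $\sigma$ is valid for $A$.

We begin with the upper bounds.

**Proposition 1.** *A Stackelberg task of size $N$ has a polynomial-size affine compilation into classical planning with $O(n+\log N)$ facts and stretch $2^n$.*

*Proof.* The target enumerates all states $s$ with a binary counter, and has two options for each. It may copy $s$ to working facts and apply follower actions, at their original costs, until $G^F$ holds. Or it may certify that the leader cannot reach $s$. Such certification is possible in nondeterministic space $O(n+\log N)$ (Immerman 1988; Szelepcsényi 1988). We simulate the machine by actions (Bylander 1994), storing the position of its input head in binary.

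All auxiliary actions cost zero. The optimal cost is thus the sum of the follower's optimal costs over the at most $2^n$ states that the leader can reach. ∎

**Proposition 2.** *Meta-operator verification has a polynomial-size compilation into Stackelberg planning with $2n+O(\log n)$ facts that is both action-wise and affine with stretch $1$.*

*Proof.* We use a variant of Pham and Torralba's construction, with facts $V$, a copy $\hat V$, and a binary phase counter. The leader first applies actions of $\Pi$ to $V$. In a state $s\models\mathit{pre}(\sigma)$ it may go on to write $s[\![\sigma]\!]$ into $\hat V$, one fact at a time. If it stops before finishing, the follower has a free action that achieves the goal. Otherwise the follower applies actions of $\Pi$ to $V$ at their original costs. It then reaches its goal by checking $V=\hat V$, one fact at a time and for free. The two values coincide. ∎

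## Compiling Stackelberg Planning

Proposition 1 makes the classical planner answer every leader plan in turn. With few facts, nothing much better is possible.

**Theorem 1.** *For all $d\ge1$ and $\varepsilon>0$ there are Stackelberg tasks with arbitrarily many facts $n$, with $n^{O(1)}$ actions and one-step follower responses, for which the following holds. Take any affine compilation into classical planning with finite stretch, at most $n^d$ facts and at most $2^{n^d}$ actions. Then for some cost function of value $1$, every optimal plan of the target contains at least $2^{(1-\varepsilon)n}$ actions of positive cost. In particular, the stretch is at least $2^{(1-\varepsilon)n}$.*

*Proof.* <u>Construction:</u> We may assume that $d$ is an integer. Fix an integer $g>1/\varepsilon$ with $g\ge 2$. Let $k$ be a large power of two, $R=k^{d+6}$ and $m=R^g$. The facts are a goal fact and $k$ blocks of $\log m$ bits, so $n=k\log m+1=O(k\log k)$. All facts are initially false. The leader can set any bit of any block, and so reaches every $z\in[m]^k$.

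For $i<j$ and $p,q\in[m]$, the follower action $a(i,j,p,q)$ requires $z_i=p$ and $z_j=q$, and adds the goal. Hence
$$\mathrm{val}(c)=\max_z\min_{i<j}c\big(a(i,j,z_i,z_j)\big).$$

A target action $b$ *mentions* $a$ if $\gamma_{b,a}>0$. It is *paid* if its cost is not identically zero. An *$E$-plan* is a target plan that mentions no follower action outside $E$.

A *coloring* $\lambda$ assigns one of $k-1$ colors to every pair $(i,p)$. Let $E_\lambda$ contain the actions $a(i,j,p,q)$ with $\lambda(i,p)=\lambda(j,q)$. Let the stretch be at most the integer $\kappa$. Give cost $1$ to $E_\lambda$ and to the leader's actions, and cost $\kappa+1$ to all others. By the pigeonhole principle the value is $1$. So optimal target plans exist, and all of them are $E_\lambda$-plans.

For $z\in[m]^k$, let $B_z$ contain all follower actions except the $a(i,j,z_i,z_j)$. There is no $B_z$-plan: raising the costs outside $B_z$ would leave its cost unchanged while the source value grows without bound. Let $D(z)$ be the set of target states reachable without mentioning a follower action outside $B_z$. It contains the initial state and no goal state.

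Put $\theta=2k/(k-1)$, and let $\nu$ be the largest integer with $\theta^\nu\le(m/R)^{k-3}$. Then $\nu\le n$ and $\nu=(1-1/g-o(1))n$. It suffices to refute the assumption that every $\lambda$ has an $E_\lambda$-plan with at most $2^\nu$ paid actions. Cut each such plan into $2^\nu$ possibly empty segments with at most one paid action each.

<u>Binary search:</u> We maintain an interval of segments, a nonempty set $\Lambda$ of colorings, a nonempty set $Z\subseteq[m]^k$ and a set $J$ of blocks. Put $F(z)=\{(i,z_i):i\notin J\}$. After $t$ rounds the following hold.

1. For all $\lambda\in\Lambda$ and $z\in Z$, the plan of $\lambda$ is in $D(z)$ at the start of the interval and outside $D(z)$ at its end.
2. All $z\in Z$ agree on $J$. All $\lambda\in\Lambda$ give the pairs $(i,z_i)$ with $i\in J$ the same, pairwise distinct, colors.
3. For every $S$, at most $R^{-|S|}|Z|$ elements of $Z$ satisfy $S\subseteq F(z)$.
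4. $|Z|\ge\theta^{-t}R^{-|J|}m^k$.

Initially we take all segments, all colorings, all $z$, and $J=\emptyset$. Since $|Z|\le m^{k-|J|}$, item 4 implies $(m/R)^{|J|}\le\theta^t$. Hence $|J|\le k-3$ as long as $t\le\nu$.

In each round, restrict $\Lambda$ to the colorings whose plans visit the most popular state $s$ at the midpoint of the interval. Split $Z$ according to whether $s\in D(z)$, and let $Z'$ be the larger part. Keep the half of the interval that preserves item 1.

Apply Lemma 1 to $Z'$, and keep the cells with $|Y_i|\ge(1-1/k)|Z'|$. A kept cell with core $K$ has at least $\theta^{-1}R^{-|K|}|Z|$ elements. It therefore satisfies items 3 and 4 once the blocks of $K$ are added to $J$. In particular $|J|+|K|\le k-3$, so we can label $K$ with distinct colors not used on $J$.

The kept cells together contain at least $|Z|/(2k)$ elements. Choose one of these uniformly, and let $\tau$ be the labeling of its cell. By item 3, Lemma 2 applies with $r=R/(2k)$, $h=k$ and $q=k-1$. So all but an $\exp(-k^{d+3}/8)$ fraction of all colorings extend the labeling of some kept cell.

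We check below that $\Lambda$ always contains at least a $2^{-k^{d+2}}$ fraction of all colorings. For large $k$, at least half of $\Lambda$ then extends one of these labelings. Take the cell whose labeling is extended most often. Replace $Z$ by this cell, restrict $\Lambda$ to the extensions, and add the blocks of the core to $J$.

<u>Contradiction:</u> After $\nu$ rounds a single segment remains. By item 1 it contains a paid action. Restrict $\Lambda$ to the colorings with the most popular such action $b$. Each round has shrunk $\Lambda$ by a factor of at most $2^{n^d}\cdot2\cdot(m+1)^k$, and this last step by at most $2^{n^d}$. The total is $2^{O(n^{d+1})}\le2^{k^{d+2}}$, as required.

For every $z\in Z$, item 1 shows that $b$ mentions some $a(i,j,z_i,z_j)$. This action belongs to $E_\lambda$ for every $\lambda\in\Lambda$. At least two colors are unused on $J$. Label those of $(i,z_i)$ and $(j,z_j)$ whose blocks lie outside $J$ with distinct unused colors.

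By Lemma 2 for a uniform $z\in Z$, some $\lambda\in\Lambda$ extends one of these labelings. Together with item 2 this gives $\lambda(i,z_i)\ne\lambda(j,z_j)$, contradicting $a(i,j,z_i,z_j)\in E_\lambda$. ∎

The limit on the number of facts is needed. With one fact per follower action, the target can first pay for a set of actions, and then check for free that this set answers every $z$. On the tasks above this has stretch at most $|A^F|$.

## Compiling Meta-Operator Verification

A follower only has to reach a fixed goal, so it may forget where it started. A replacement plan has to end in a state that depends on its start. We show that this difference costs a full copy of the state.

### Action-Wise Compilations

**Theorem 2.** *For every $n\ge3$ there are $V$, $I$ and $\sigma$ with $|V|=n$ such that every action-wise compilation has at least $2n-5$ facts.*

*Proof.* A state is a pair $(t,x)$ of a phase $t\in[4]$ and $n-2$ data bits $x$. The initial state has phase $0$ and all bits false. Setup actions, which are always present, set data bits in phase $0$ and switch to phase $1$. The action $\sigma$ requires phase $1$ and changes it to $3$.

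Each pair $(x,y)$ of data values has two optional actions. One leads from $(1,x)$ to $(2,y)$, and the other from $(2,y)$ to $(3,x)$. So $\sigma$ is valid iff every $x$ is *closed*, meaning that both actions of some pair $(x,y)$ are present.

In the target, let $\mathcal L$ be the set of states that the leader can reach, and $\mathcal W$ the set of states from which the follower can reach its goal. Both grow with the action set, and $\sigma$ is valid iff $\mathcal L\subseteq\mathcal W$. If adding several actions enlarges $\mathcal L$ or $\mathcal W$, then adding one of them does so too. Indeed, some new leader transition must leave the old $\mathcal L$, or some new follower transition must enter the old $\mathcal W$.

Start without optional actions. Call $(x,y)$ *free* if neither of its actions is present. We maintain that every unclosed $x$ has a free pair. While some $x$ is unclosed, $\sigma$ is invalid, and adding all actions of all free pairs would make it valid. So a single action of some free pair $(x,y)$ enlarges $\mathcal L$ or $\mathcal W$. Add this action. If $(x,y)$ was the last free pair of $x$, also add its partner, which closes $x$.

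Each iteration uses up one pair, and the process stops only when all $4^{n-2}$ pairs are used. Each iteration also increases $|\mathcal L|+|\mathcal W|$. With $n'$ target facts, this gives $2\cdot2^{n'}\ge4^{n-2}$. ∎

This proof uses exponentially many actions, and it relies on the compilation not seeing the whole task. We now remove both limitations for affine compilations.

### Polynomial Plan Length

Let $k\ge2$, and let $2\le m\le M$ be powers of two. The task $\Pi(k,m,M)$ has $k$ blocks of $\log M$ bits and a binary counter. There are $T=6k(k-1)$ *steps*, arranged in $6k$ rounds. The $i$-th step of each round operates on blocks $i$ and $i+1$.

For each step $t\in\{1,\dots,T\}$ and all $p,q,p',q'\in[M]$ there is a *step action*. It requires counter value $t-1$ and the values $p,q$ in its two blocks. It writes $p',q'$ and sets the counter to $t$.

Initially all blocks are zero and the counter has a special setup value. Under that value, setup actions can set any of the lowest $\log m$ bits of a block, or set the counter to $0$. We fix their costs to $1$. The action $\sigma$ requires counter value $0$ and sets the counter to $T$. The reachable states satisfying $\mathit{pre}(\sigma)$ thus correspond to the vectors $x\in[m]^k$, and $n=k\log M+O(\log k)$.

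We describe replacement plans by a multigraph $H$ on the steps. For each block, an *inner wire* leads from each step operating on it to the next such step. A *boundary wire* leads from the last such step to the first. There are $2T$ wires.

A *point* is a pair of a wire and a value in $[M]$. Each step action has four points: two that it reads on its incoming wires, and two that it writes on its outgoing wires. The *points of $x$* are the values $x_i$ on the $k$ boundary wires. A replacement plan for $x$ selects one action per step, such that the two actions at each wire share their point on it, and the boundary points are those of $x$.

**Lemma 3.** *The inner wires connect $H$. Every set $U$ of steps with $T/3\le|U|\le2T/3$ is joined to its complement by at least $2k$ wires.*

*Proof.* Each round forms a path of inner wires, and block $1$ links consecutive rounds. The wires of each block form a cycle. If $U$ splits all $k$ cycles, each contributes two wires. Otherwise some cycle lies on one side. The other side has at least $T/3$ steps, so it meets at least $2k$ rounds. Each of these rounds also meets the cycle, and so contributes a wire. ∎

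**Theorem 3.** *For all $d\ge1$ and $\varepsilon>0$ there are pairs $(\Pi,\sigma)$ with arbitrarily many facts $n$, with $n^{O(1)}$ actions and replacement plans of length $O(n^2)$, for which the following holds. Every affine compilation into Stackelberg planning with stretch $n^d$, $n'$ facts and follower actions $A'$ satisfies*
$$n'+\log|A'|\ge(2-\varepsilon)n.$$

For compilations of polynomial size, $\log|A'|=O(\log n)$, so the bound applies to the number of facts. The idea of the proof is that a small target lets us splice cheap follower plans from different cost functions. The spliced plans then remain cheap under a cost function for which every replacement plan of some $x$ is expensive.

*Proof.* We may assume that $d$ is an integer. Fix an integer $g\ge2$ with $2(g-1)/(g+1)>2-\varepsilon$. Let $k$ be a large power of two, and put
$$\ell=k^{d+3},\qquad R=\ell^4,\qquad m=R^g,\qquad M=mR.$$
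We use $\Pi(k,m,M)$. Then $n=(g+1)k\log R+O(\log k)$ and $n^dT\le\ell$. For a set $E$ of step actions, let $c_E$ be $1$ on $E$ and $\ell+1$ on the other step actions.

<u>From plans to walks:</u> Absorb the setup costs into the constants $\beta_b$, and take the follower's transition graph. Replace each transition of an action $b$ by a path with $\beta_b$ *blank* edges and, for each step action $a$, with $\gamma_{b,a}$ edges labeled $a$. Delete the transition if this path has more than $\ell$ edges, and make it a silent edge if the path is empty. Add silent edges from all goal states to a new sink with a blank loop.

Finally, shortcut every walk with exactly one non-silent edge by an edge with that label, and delete the silent edges. The resulting graph has $Q\le2^{n'+1}\ell|A'|$ nodes.

An *$E$-walk* is a walk of exactly $\ell$ edges that ends in the sink and has only blank labels and labels in $E$. A *start node* is a state that the leader can reach. The target value under $c'_E$ is at most $\ell$ iff every start node has an $E$-walk. We will show that
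$$Q>\frac{(m/R)^{2k}}{4\ell},$$
which implies the theorem for large $k$. Assume the contrary.

<u>Cheap cost functions:</u> Let $\alpha$ assign an injection $\alpha_w:[m]\to[M]$ to each inner wire $w$, and the identity on $[m]$ to each boundary wire. For $y\in[m]$, the *line* $(i,y)$ consists of the points $(w,\alpha_w(y))$ on the wires of block $i$.

Let $E_\alpha$ contain the step actions that, on each of their two blocks, read and write points of a common line. Every $x$ has a replacement plan in $E_\alpha$, which follows the lines $(i,x_i)$. So $\mathrm{val}(c_{E_\alpha})=T$, and by the stretch bound every start node has an $E_\alpha$-walk.

<u>Expensive cost functions:</u> Let $x\in[m]^k$, and let $\lambda$ label all inner points with $0$, $1$ or $\bot$. Label the points of $x$ with $0$, and call all other boundary points *foreign*. Let $B_{x,\lambda}$ contain every step action that has a foreign point, and every other step action that satisfies two conditions.

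- (i) On each of its blocks, either both or neither of its points are labeled $\bot$.
- (ii) If no label is $\bot$, the four labels sum modulo $2$ to $1$ if it belongs to step $1$, and to $0$ otherwise.

There is no replacement plan for $x$ within $B_{x,\lambda}$. Such a plan would have no foreign point, and by (i) no label $\bot$. Summing (ii) over all steps would count each label twice, giving $0=1$.

Thus $\mathrm{val}(c_{B_{x,\lambda}})>\ell$, and some start node has no $B_{x,\lambda}$-walk. For each $x$, fix a start node $s(x)$ that has no such walk for at least a $1/Q$ fraction of all $\lambda$.

<u>Cells:</u> Let $\Omega$ be the set of all pairs $\omega=(x,\alpha)$, with the uniform distribution. For each $\omega$ fix an $E_\alpha$-walk from $s(x)$, with nodes $v_0(\omega),\dots,v_\ell(\omega)$ and labels $e_1(\omega),\dots,e_\ell(\omega)$.

A point is *marked* in $\omega$ if it lies on one of the lines $(i,x_i)$. Let $P(\omega)$ consist of the marked points and the points of the actions $e_j(\omega)$. Then $|P(\omega)|\le2T+4\ell\le6\ell$. Put
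$$F(\omega)=\{(p,1):p\text{ marked}\}\cup\{(p,0):p\in P(\omega)\text{ inner and unmarked}\}.$$

If a set $K$ has exactly $u$ elements of the form $(p,1)$, then
$$\Pr[K\subseteq F(\omega)]\le m^{-u}R^{-(|K|-u)}.\tag{1}$$
Indeed, each marked boundary point prescribes one coordinate of $x$. Given $x$, the injections are independent. A marked inner point prescribes one value of an injection, which has probability $1/M$. Each further point must lie in the image, which has conditional probability at most $m/M=1/R$.

For each position $1\le j<\ell$ and each node $v$, apply Lemma 1 to $\{\omega:v_j(\omega)=v\}$. Call a cell *wide* if its core has at least $2k$ elements of the form $(p,1)$.

For fixed $j$ and $v$, all wide cells lie in the set $Y_i$ of the first one. By Lemma 1(a) and (1), this set has probability at most $(R/m)^{2k}$. So the wide cells at any one position have total probability at most $Q(R/m)^{2k}\le1/(4\ell)$.

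<u>Splicing:</u> Draw $\omega_1$ uniformly. For $j=1,\dots,\ell-1$, let $C_j$ be the cell at position $j$ that contains $\omega_j$, let $K_j$ be its core, and draw $\omega_{j+1}$ uniformly from $C_j$. Each $\omega_j$ is uniform on $\Omega$. Given $C_j$, the element $\omega_j$ is uniform on $C_j$ and independent of $\omega_{j+1},\dots,\omega_\ell$.

Let $x$ be the first component of $\omega_1$, and let $f_j=e_j(\omega_j)$. Since $v_j(\omega_j)=v_j(\omega_{j+1})$, the sequence $f_1,\dots,f_\ell$ labels a walk from $s(x)$ to the sink.

Call the run *clean* if no $C_j$ is wide and the following holds for every $j$: each $(p,\mu)\in F(\omega_j)$ with $p\in P(\omega_{j+1})\cup\dots\cup P(\omega_\ell)$ belongs to $K_j$.

The first requirement fails with probability at most $1/4$. For the second, condition on $C_j$ and on the later elements. There are at most $12\ell^2$ candidates $(p,\mu)$ outside $K_j$. By Lemma 1(b), each lies in $F(\omega_j)$ with probability at most $1/R$. Summing over $j$, the second requirement fails with probability at most $12\ell^3/R\le1/4$. We can therefore fix an $x$ conditional on which the run is clean with probability at least $1/2$.

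Since $K_h\subseteq F(\omega_{h+1})$, induction gives the following property of clean runs.

> (∗) If $(p,\mu)\in F(\omega_h)$ and $p\in P(\omega_j)$ with $h<j$, then $(p,\mu)$ belongs to $K_h,\dots,K_{j-1}$ and to $F(\omega_j)$.

In particular, an inner point has the same mark wherever it occurs. The points of $x$ are marked in $\omega_1$, and hence wherever they occur.

<u>Labeling a clean run:</u> We label the inner points of $f_1,\dots,f_\ell$ so that every non-blank $f_j$ belongs to $B_{x,\lambda}$ for every extension $\lambda$. Unmarked points get $\bot$, and marked points will get $0$ or $1$. Actions with a foreign point need no attention. The others satisfy (i), because on each block their two points lie on one line of $\omega_j$ and so have the same mark.

Condition (ii) is a linear system over $\mathbb F_2$. It has one equation for each $f_j$ whose four points are marked and not foreign. Suppose that it is unsolvable. Then the equations of some index set $J$ sum to $0=1$. Among the $f_j$ with $j\in J$, every inner point occurs an even number of times, and step $1$ occurs an odd number of times.

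Let $U_j$ be the set of steps that occur an odd number of times among the $f_h$ with $h\in J$ and $h\le j$. A wire joins $U_j$ to its complement iff its points occur an odd number of times in total among these actions. So no inner wire joins $U_\ell$ to its complement. As $U_\ell$ contains step $1$, Lemma 3 shows that it contains all steps.

It follows that the points of each boundary wire also occur an even number of times in total. Only one point of each boundary wire occurs at all, namely that of $x$. Hence every point occurs an even number of times.

The size of $U_j$ goes from $0$ to $T$ and changes by at most one at a time. So $|U_j|=T/2$ for some $1\le j<\ell$. By Lemma 3, at least $2k$ points occur an odd number of times up to position $j$, and each must occur again later. These points are marked, so (∗) makes $C_j$ wide. This contradicts cleanness.

The system is thus solvable. For each clean run fix a resulting partial labeling $\tau$. Its domain has at most $4\ell$ points.

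<u>Many labelings succeed:</u> Let $S$ be a set of inner points. If $S\subseteq\mathrm{dom}\,\tau$, record for each $p\in S$ the first $j$ with $p\in P(\omega_j)$, together with its mark there. There are at most $(2\ell)^{|S|}$ possible records. Fix one, and let $S_j$ be the set of pairs $(p,\mu)$ that it assigns to $j$.

Given $x$, we have $S_1\subseteq F(\omega_1)$ with probability at most $R^{-|S_1|}$, since these points must lie in the images of the injections. For $j>1$, condition on any $\omega_1,\dots,\omega_{j-1}$ consistent with the record. Then $S_j$ is disjoint from $K_{j-1}\subseteq F(\omega_{j-1})$. By Lemma 1(b), we have $S_j\subseteq F(\omega_j)$ with probability at most $R^{-|S_j|}$.

Multiply these bounds, sum over the records, and condition on cleanness. For nonempty $S$ this gives
$$\Pr[S\subseteq\mathrm{dom}\,\tau]\le2(2\ell/R)^{|S|}\le(4\ell/R)^{|S|}.$$

Apply Lemma 2 with $r=\ell^3/4$, $h=5\ell$ and $q=3$. It shows that $s(x)$ has a $B_{x,\lambda}$-walk for all but an $\exp(-\ell^2/240)$ fraction of the labelings $\lambda$. Since $\log Q=O(k\log k)$, this fraction is below $1/Q$ for large $k$. This contradicts the choice of $s(x)$. ∎

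The proof uses only the costs $1$ and $\ell+1=n^{O(1)}$. All relevant states are reached within $n$ setup actions. The bound therefore arises already on instances of polyMETAOPVER.

### Dynamic Programming

The same gap appears for algorithms. A *pure dynamic program* for a task is a circuit of binary $\min$, $\max$ and $+$ gates. Its inputs are action costs and real constants, and it computes $\mathrm{val}(c)$ for all positive integer $c$.

Suppose that the value is finite and that plans of at most $L$ steps suffice. For a Stackelberg task, one backward Bellman–Ford computation and a maximum give a program with $O(L|A^F|2^n)$ gates. For a meta-operator, one computation per start state gives $O(L|A|4^n)$ gates. The base $4$ is optimal.

**Theorem 4.** *There are pairs $(\Pi,\sigma)$ with arbitrarily many facts $n$, with $O(n^2)$ actions and replacement plans of length $O(n^2)$, for which every pure dynamic program has at least $4^n/n^{O(1)}$ gates.*

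*Proof.* We use $\Pi(k,2,2)$, where $n=k+O(\log k)$. Its replacement plans correspond bijectively to the assignments of a bit to every wire.

Replacing all constants by zero changes the output by a bounded amount. The new circuit and $\mathrm{val}$ are both positively homogeneous and continuous. So they agree on all positive real cost vectors, and we work with the new circuit.

At costs $c$, select an optimal input of every $\min$ and $\max$ gate. The value of a gate $g$ is then $\langle c,u_g(c)\rangle$, where $u_g(c)$ is a multiset of step actions. Let $\mathcal U$ be the finite set of all multisets that arise in this way, together with all replacement plans.

For a multiset $u$, let $\partial u$ record, for each point, how often $u$ writes it minus how often $u$ reads it. Give each point a small real weight $\varphi$, and put $c_0(a)=1+\langle\varphi,\partial a\rangle>0$. We choose $\varphi$ outside finitely many hyperplanes, so that any $u,u'\in\mathcal U$ of equal $c_0$-cost satisfy $\partial u=\partial u'$. Every replacement plan has $\partial\pi=0$, and so costs $T$ under $c_0$.

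Fix a replacement plan $\pi$ for some $x$. Let $\delta(a)$ be $T+1$ times the number of points of $x$ that $a$ reads, minus $1$ if $a\in\pi$. Consider the costs $c_0+t\delta$ for small $t>0$. The unique cheapest replacement plan for $x$ is $\pi$, at cost
$$T+t\big((T+1)(k-1)+1\big).$$
Every replacement plan for another vector costs at most $T+t(T+1)(k-1)$. Hence $\mathrm{val}(c)=\langle c,\pi\rangle$ in a neighborhood of $c_0+t\delta$.

Choose $c$ in this neighborhood such that distinct members of $\mathcal U$ have distinct costs. The multiset of the output gate is then $\pi$. Gate values are continuous and $\mathcal U$ is finite. By taking $t$ and the neighborhood small, we can therefore also ensure that $u_g(c)$ and $u_g(c_0)$ have the same $c_0$-cost for every gate $g$. Thus $\partial u_g(c)=\partial u_g(c_0)$, which does not depend on $\pi$.

Descend from the output, following the selected input at $\min$ and $\max$ gates, and the larger multiset at $+$ gates. We reach a gate $g$ for which $u_g(c)$ is a subset of $\pi$ with between $T/3$ and $2T/3$ actions. By Lemma 3, $\partial u_g(c_0)$ is nonzero on at least $2k$ points. These lie on distinct wires, and all are points of $\pi$.

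So at most a $4^{-k}$ fraction of the replacement plans leads to any one gate. There are therefore at least $4^k$ gates. ∎

Backward induction in a two-player cost game with a bounded horizon is also a pure dynamic program. So further turns do not help either. Consider a game with polynomial horizon and polynomially many actions, whose costs are affine as in Definition 1 with polynomially bounded coefficients. If its value equals that of the meta-operator in Theorem 4 for all costs, it needs $2n-O(\log n)$ facts.

## Related Work

The closest work is that of Behnke and Steinmetz (2024). Their superpolynomial plan-length bound holds for all polynomial compilations, assuming $\mathrm{NP}\ne\Sigma_2^P$. Theorem 1 covers fewer compilations, but it is unconditional and exponential, and it determines the optimal stretch up to the $\varepsilon$ in the exponent. We know of no earlier lower bound on the number of facts needed to compile meta-operator verification. Comparing planning formalisms through restricted compilations goes back to Nebel (2000).

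The proof of Theorem 1 adapts known methods. The binary search is in the style of Karchmer and Wigderson (1990). Grigni and Sipser (1992) showed that the monotone analogue of the Immerman–Szelepcsényi theorem fails. The coloring instances and the round-by-round simulation follow Raz and McKenzie (1999), in the form given by Lovett et al. (2022), who also use the relabeling step of Lemma 2.

The parity constraints in Theorem 3 are those of Tseitin (1968), and the balanced-cut argument is that of Ben-Sasson and Wigderson (2001). What we add is the splicing of walks that belong to different start states. Fixing the start state first could only give a bound of about $2^n$ states, since a single start state is a classical planning task.

Lincoln, Vassilevska Williams, and Williams (2018) used closed walks to encode more variables than a single node holds. They obtained conditional quadratic lower bounds for finding one short cycle in a sparse graph. Meta-operators instead require a closed walk through *every* start state, and our bounds are unconditional within their models.

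The descent to a balanced gate in Theorem 4 is standard for tropical circuits (Jerrum and Snir 1982; Jukna 2015). It underlies the width-based bounds of Korhonen (2021) and of Kluk and Nederlof (2025). Jukna and Seiwert (2020) bound approximating tropical circuits. These bounds concern circuits with only one of $\min$ and $\max$. The generic weights on points are what allow us to admit both.

## Conclusion

Although they lie in the same complexity class, the three problems are separated by affine compilations of polynomial size. With $n^{O(1)}$ facts, compiling Stackelberg planning into classical planning requires stretch and plan length $2^{(1-\varepsilon)n}$, and stretch $2^n$ is attainable. With stretch $n^{O(1)}$, compiling meta-operator verification into Stackelberg planning requires $(2-\varepsilon)n$ facts, and $2n+O(\log n)$ suffice. The same doubling is necessary for action-wise compilations, and it appears as a gap between $2^n$ and $4^n$ for pure dynamic programs. These results make no claim about unrestricted compilations. It also remains open whether Theorem 3 extends to arbitrary finite stretch.
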